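\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Latent information priors for the multinomial model\\ with many categories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent information priors lead to minimax predictive distributions, but they have seldom been found analytically.
We consider the prediction of $M$ outcomes from $N$ observations under the multinomial model, where the number of categories need only exceed a constant multiple of $N+M$.
An explicit discrete prior is shown to be a latent information prior as long as the cell probabilities are bounded by a critical level.
Beyond that level, the minimax risk exceeds the explicit value by an exponentially small term. We determine its exponent, including the leading constant.
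For $N+M\le 3$, we find the form of the latent information prior for every number of categories, which includes Tanaka's binomial example.
\end{abstract}

\section{Introduction}

A latent information prior, introduced by \citet{Komaki}, maximizes the conditional mutual information between the parameter and the future outcomes given the data.
Komaki computed his examples numerically.
\citet{Tanaka} solved one case analytically. For one Bernoulli observation and one future outcome, the prior has masses $3/10,2/5,3/10$ at $0,1/2,1$, and the minimax decision gives probability $4/5$ to the observed symbol.
In this article we treat arbitrary sample sizes and prediction horizons under the multinomial model.

Let $z_1,\dots,z_T$ be independent draws from a probability vector $\theta$ on $\{1,\dots,k\}$, where $T=N+M\ge2$, $N\ge0$ and $M\ge1$.
Write $z^n=(z_1,\dots,z_n)$.
We observe $x=z^N$ and predict $y=(z_{N+1},\dots,z_T)$ by a decision $q(y|x)$.
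The Kullback--Leibler risk and its minimax value are
\[
R(\theta,q)=E_\theta\log\frac{p_\theta(y)}{q(y|x)},\qquad
V_\kappa=\inf_q\sup_{\theta\in\Theta_\kappa}R(\theta,q),\qquad
\Theta_\kappa=\{\theta:\max_i\theta_i\le\kappa\}.
\]
The usual model is the whole simplex $\Theta_1$.
For a prior $\pi$ with marginal $p_\pi$, the Bayes decision is $q_\pi(y|x)=p_\pi(x,y)/p_\pi(x)$, and it is unique wherever $p_\pi(x)>0$ \citep{Aitchison}.
Its Bayes risk is the conditional mutual information $I(\pi)$.
Hence $I(\pi)\le V_\kappa$ for every prior on $\Theta_\kappa$.
If $p_\pi$ is everywhere positive, direct differentiation gives
\begin{equation}\label{deriv}
\frac{d}{d\epsilon}I((1-\epsilon)\pi+\epsilon\pi')\Big|_{\epsilon=0}=\int R(\theta,q_\pi)\,\pi'(d\theta)-I(\pi).
\end{equation}

Earlier work on $V_1$ gives mainly bounds and leading terms.
For $M=1$, \citet{BFSS} obtained the upper bound $\log(1+(k-1)/(N+1))$, and \citet{BS} showed that $V_1\sim(k-1)/(2N)$ for fixed $k$.
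Closest to our regime is \citet{Paninski}, whose bounds give $V_1\sim\log(k/N)$ as $N/k\to0$.
Longer horizons are studied for binary sources by \citet{BG}.
For $N=0$, $V_1$ is the capacity of the multinomial channel.
Its asymptotics for fixed $k$ are due to \citet{XB}.
\citet{BFBD} give finite-sample bounds and ask about the case where $k$ is proportional to $M$.

Put $\nu=N+(M-1)/2$ and define $L$ by $k=\nu Le^L$.
We construct a prior whose information $I^*$ is an explicit finite sum maximized over one real variable.
For $k\ge C_0\nu$, we prove that
\[
V_1-I^*=
\begin{cases}
0, & k\ge(1+C/L)\,e\nu^2L^2,\\[1ex]
M\exp\Big\{-\big(1+O(1/L)\big)\dfrac{Tk}{e\nu^2L}\Big\}, & k\le(1-C/L)\,e\nu^2L^2.
\end{cases}
\]
Here $C_0$, $C$ and the implied constant are absolute.
In particular, the sample size and the horizon may both be proportional to $k$.
We also identify the source of the second line: the latent information prior gives an exponentially small total mass to cells that are much larger than the others.

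\section{Result}

We write $\av{\cdot}$ for the average over $n=N,\dots,T-1$.
Thus $\av n=\nu\ge1/2$, $n\le2\nu$ and $\nu\le T\le4\nu$.
Put
\[
\tau=\frac{2}{\nu L},\qquad
\kappa_0=\frac{k}{e\nu^2L^2}=\frac{e^{L-1}}{\nu L},\qquad
Q=TL\kappa_0=\frac{Tk}{e\nu^2L}.
\]
Except in Theorem~\ref{small} and the remark following it, we assume that $k\ge C_0\nu$ for a sufficiently large absolute constant $C_0$. Equivalently, $L$ is sufficiently large.
All constants, including those in $O(\cdot)$, are independent of $N,M,k$ and $\kappa$.

\subsection{Barycentric priors}

A barycenter of size $s$, denoted by $u_s$, is a probability vector with $s$ coordinates equal to $1/s$.
Let $U_s$ be the uniform prior on the $\binom ks$ barycenters of size $s$.
Sparse distributions are a familiar source of lower bounds \citep[e.g.,][]{Mourtada}, and \citet{GW} study the channel whose inputs are restricted to subsets of one size.
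Here barycenters must be compared with all other probability vectors.

For $t=j+w$, with $j$ an integer and $0\le w<1$, put $\pi_t=(1-w)U_j+wU_{j+1}$.
A sequence $z^n$ with $d$ distinct symbols has marginal probability
\[
p_n(d)=\frac1{(k)_d}\Big\{(1-w)\frac{(j)_d}{j^n}+w\frac{(j+1)_d}{(j+1)^n}\Big\},
\]
where $(s)_d=s(s-1)\cdots(s-d+1)$.
With $S(n,d)$ the Stirling numbers of the second kind,
\begin{align*}
I(\pi_t)&=H_T-H_N-M\{(1-w)\log j+w\log(j+1)\},\\
H_n&=-\sum_{d=0}^nS(n,d)\,(k)_d\,p_n(d)\log p_n(d).
\end{align*}
Let $t^*$ maximize this function on $[j_0,j_1]=[\lceil\nu L/2\rceil,\lceil2\nu L\rceil]$.
Write $\pi^*=\pi_{t^*}$, $q^*=q_{\pi^*}$ and $I^*=I(\pi^*)$.

Let $t\in[j_0,j_1]$.
The Bayes decision for $\pi_t$ is a product of one-step predictions.
After $z^n$ with $d$ distinct symbols, each old symbol has probability $\alpha_n(d)=p_{n+1}(d)/p_n(d)$, and each new symbol has probability $\beta_n(d)=p_{n+1}(d+1)/p_n(d)$.
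With $\gamma_n=\frac{w(j+1)}{1-w}(\frac j{j+1})^n$, these are
\begin{equation}\label{pred}
\alpha_n(d)=\frac{j+1-d+\gamma_{n+1}}{j\,(j+1-d+\gamma_n)},\qquad
\beta_n(d)=\frac{(j+1-d)(j-d+\gamma_{n+1})}{j\,(k-d)(j+1-d+\gamma_n)}.
\end{equation}
Regard $A_n=-\log\alpha_n$ and $B_n=-\log\beta_n$ as functions of a real variable $d\in[0,2\nu]$.
Every factor in \eqref{pred} is at least $j-2\nu\ge\nu L/4$.
Also $j\le1/\alpha_n\le j+1$ and $d\alpha_n+(k-d)\beta_n=1$.
Therefore
\begin{equation}\label{AB}
A_n',B_n'=O\Big(\frac1{\nu L}\Big),\quad
A_n'',B_n''=O\Big(\frac1{\nu^2L^2}\Big),\quad
B_n-A_n=L+\log\frac{\nu L}j+O\Big(\frac1L\Big).
\end{equation}

Let $D_n$ be the number of distinct symbols in $z^n$.
Put $\ell_n=A_n(D_n)$ if $z_{n+1}$ is old, and $\ell_n=B_n(D_n)$ if it is new.
Then $R(\theta,q_{\pi_t})=Mr(\theta)$, where
\[
r(\theta)=\sum_i\theta_i\log\theta_i+\av{E_\theta\ell_n}.
\]
Keeping $A_n$ and $B_n$ fixed, we use this formula to define $r$ for probability vectors of any finite length.
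Unless otherwise stated, $t=t^*$.

\begin{theorem}\label{risk}
There is an absolute constant $c_1>0$ such that, with
\[
\Gamma(a)=\begin{cases}-1/8,&\tau\le a\le\kappa_0/e,\\ \log(a/\kappa_0)+c_1/L,&a>\kappa_0/e,\end{cases}
\]
every probability vector $\theta$ satisfies
\begin{equation}\label{key}
r(\theta)\le\frac{I^*}M+\sum_{i:\,\theta_i\ge\tau}\theta_i\Gamma(\theta_i).
\end{equation}
Among vectors with all coordinates below $\tau$, equality holds only at barycenters, of at most two sizes.
Moreover, $\max_\theta r(\theta)=\max\{I^*/M,\ r(u_1)\}$.
\end{theorem}

The proof rests on three lemmas. The first compares barycenters with each other.

\begin{lemma}\label{bary}
We have $t^*=\nu(L+O(1))$.
For every integer $s\ge1/\tau$ we have $r(u_s)\le I^*/M$, with equality for at most two values of $s$.
\end{lemma}

\begin{proof}
First take any $t\in[j_0,j_1]$, and put $\xi=1/s$.
Under $u_s$, $D_n$ is a Markov chain with transition operator
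\[
K\phi(d)=d\xi\,\phi(d)+(1-d\xi)\phi(d+1).
\]
Thus $r(u_s)=\rho(\xi)$, where
\[
\rho(\xi)=\log\xi+\av{\psi_n(\xi)},\qquad \psi_n=K^nf(0),\qquad f(d)=d\xi A_n(d)+(1-d\xi)B_n(d).
\]
We study $\rho$ for real $\xi\in(0,\tau]$, where $n\xi\le4/L$.

Let $\Delta$ be the forward difference and $\|\cdot\|$ the maximum norm.
For $m\le n$, $K$ maps functions on $\{0,\dots,m\}$ to functions on $\{0,\dots,m-1\}$.
For $l=0,1,2$,
\[
\Delta^lK\phi(d)=d\xi\,\Delta^l\phi(d)+(1-(d+l)\xi)\,\Delta^l\phi(d+1),
\]
so $\|\Delta^lK\phi\|\le\|\Delta^l\phi\|$.
The derivative $\dot K=\partial_\xi K$ is given by $\dot K\phi(d)=-d\,\Delta\phi(d)$.
It satisfies $\|\dot K\phi\|\le n\|\Delta\phi\|$ and $\|\Delta\dot K\phi\|\le\|\Delta\phi\|+n\|\Delta^2\phi\|$.
By the product rule,
\[
|(\partial_\xi K^n)\phi(0)|\le n^2\|\Delta\phi\|,\qquad
|(\partial_\xi^2K^n)\phi(0)|\le n^3\|\Delta\phi\|+n^4\|\Delta^2\phi\|.
\]
The function $f$ is affine in $\xi$, with derivative $\dot f(d)=-d\,(B_n-A_n)(d)$.
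From \eqref{AB},
\[
\|\Delta f\|=O(1/\nu),\qquad\|\Delta^2f\|=O(1/\nu^2),\qquad\|\Delta\dot f\|=O(L).
\]
The mean of the chain at time $n$ lies in $[n-n^2\xi,n]$, so $K^n\dot f(0)=-nL+O(\nu)$.
Hence
\begin{align*}
\psi_n'&=(\partial_\xi K^n)f(0)+K^n\dot f(0)=-nL+O(\nu),\\
\psi_n''&=(\partial_\xi^2K^n)f(0)+2(\partial_\xi K^n)\dot f(0)=O(\nu^2L).
\end{align*}
Since $\xi^{-2}\ge\nu^2L^2/4$, the function $\rho$ is strictly concave on $(0,\tau]$.
Since $\rho'(\xi)=1/\xi-\nu(L+O(1))$, its maximum is at a point with $1/\xi=\nu(L+O(1))$.

In particular, $r(u_{j_0+1})>r(u_{j_0})$ and $r(u_{j_1-1})>r(u_{j_1})$ for every $t$.
By \eqref{deriv}, $t^*$ is not an endpoint.
Now let $t=t^*=j+w$ and apply \eqref{deriv} in both directions.
If $w>0$, we get $r(u_j)=r(u_{j+1})=I^*/M$.
If $w=0$, we get $r(u_{j\pm1})\le r(u_j)=I^*/M$.
In both cases strict concavity gives all the assertions.
\end{proof}

From now on, therefore, $B_n-A_n=L+O(1/L)$.
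The second lemma concerns small coordinates.

\begin{lemma}\label{pair}
Suppose that $0<\theta_1\le\theta_2<\tau$, and that no sufficiently small transfer of mass between these two coordinates increases $r$.
Then $\theta_1=\theta_2>\tau/5$.
\end{lemma}

\begin{proof}
Fix $c=\theta_1+\theta_2$ and the other coordinates.
Condition on the sequence obtained from $z^n$ by identifying the symbols $1$ and $2$.
Let $d$ be its number of distinct symbols, $n_*$ the count of the identified symbol, and $\eta$ the total mass of the unobserved symbols other than $1$ and $2$.
Put $X=(B_n-A_n)(d)$.
Put $Y=(1-\eta)\Delta A_n(d)+\eta\Delta B_n(d)$ if $n_*\ge2$, and $Y=0$ otherwise.

Symbol $i\in\{1,2\}$ is absent from $z^n$ with conditional probability $(1-\theta_i/c)^{n_*}$.
If $n_*\ge2$, these two events are disjoint. On the $i$th event, the mean of $\ell_n$ exceeds its mean with both symbols present by $\theta_iX-Y$.
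Thus, up to a term not depending on $(\theta_1,\theta_2)$, the conditional mean of $\ell_n$ is
\[
\sum_{i=1}^2(1-\theta_i/c)^{n_*}(\theta_iX-Y).
\]
This also holds if $n_*\le1$, because then $D_n=d$.
It follows that $r=\text{const}+G(\theta_1)+G(\theta_2)$, where
\[
G(a)=a\log a+\big\langle E[(1-a/c)^{n_*}(aX-Y)]\big\rangle,\qquad0<a<c.
\]

Let $J_l=(-\partial_a)^l(1-a/c)^{n_*}\ge0$.
Since $E(1-a/c)^{n_*}=(1-a)^n$, we have $EJ_l\le n^l$.
For even $l$, the $l$th derivative of the expression inside the expectation is $J_l(aX-Y)-lJ_{l-1}X$.
Using $X=L+O(1/L)$ and $Y=O(1/(\nu L))$, we obtain
\[
G''(a)\ge\frac1a-2\nu L-O(\nu/L),\qquad G^{(4)}(a)\ge\frac2{a^3}-O(\nu^3L).
\]
So $G''(a)>0$ for $a\le\tau/5$, and $G^{(4)}(a)>0$ for $a\le\tau$.

The hypothesis gives $G'(\theta_1)=G'(\theta_2)$ and $G''(\theta_1)+G''(\theta_2)\le0$.
If $\theta_1<\theta_2$, strict convexity of $G''$ gives the contradiction
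\begin{equation}\label{HH}
0=\int_{\theta_1}^{\theta_2}G''(a)\,da<\frac{\theta_2-\theta_1}2\{G''(\theta_1)+G''(\theta_2)\}\le0.
\end{equation}
Hence $\theta_1=\theta_2$ and $G''(\theta_1)\le0$, which forces $\theta_1>\tau/5$.
\end{proof}

The third lemma describes the effect of merging cells. For $0<a\le1$, define
\[
F(a)=\av{1-(1-a)^n},\qquad g(a)=1+\log(\nu La)-LF(a).
\]

\begin{lemma}\label{merge}
If $\theta^\circ$ is obtained from $\theta$ by merging positive coordinates $a_1,\dots,a_m$ into one coordinate $a=\sum_ia_i$, then
\begin{equation}\label{mergeeq}
r(\theta^\circ)-r(\theta)=\sum_{i=1}^ma_i\{g(a)-g(a_i)\}+O\Big(\frac{a-a_1}L\Big).
\end{equation}
The function $g$ satisfies $g(a)\ge1+\log(\nu La)-\nu La$ and
\begin{equation}\label{g}
\begin{aligned}
&g(a)\le4/L&&(a\le\tau),\\
&g(a)\le-1/4&&(\tau\le a\le\kappa_0/e),\\
&g(a)=\log(a/\kappa_0)+O(1/L),\quad ag'(a)=1+O(1/L)&&(a\ge\kappa_0/e).
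\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Generate the sample for $\theta^\circ$ by merging symbols in the sample for $\theta$.
By \eqref{AB},
\[
\ell_n-\ell_n^\circ=\Big(L+O\Big(\frac1L\Big)\Big)\,1\{z_{n+1}\text{ is new for }\theta\text{ and old for }\theta^\circ\}+O\Big(\frac{D_n-D_n^\circ}{\nu L}\Big).
\]
The difference $D_n-D_n^\circ$ is at most the number of draws from the cells $2,\dots,m$, whose mean is $n(a-a_1)$.
The probability of the indicated event, averaged over $n$, is $\sum_ia_i\{F(a)-F(a_i)\}$.
This is at most $2(a-a_1)$, because $F$ is concave, $F(0)=0$ and $0\le F\le1$.
Adding the change $\sum_ia_i\log(a/a_i)$ in the first term of $r$ gives \eqref{mergeeq}.

Next we claim that
\[
\frac{\nu a}{1+\nu a}\le F(a)\le\nu a.
\]
The upper bound is Bernoulli's inequality, and it gives the stated lower bound on $g$.
For the other bound, put $\zeta=1-a$ and sum $\zeta^n+\zeta^{M-n}\le1+\zeta^M$ over $0<n<M$.
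After rearrangement, this gives $M^{-1}\sum_{n=0}^{M-1}\zeta^n\le\{1+(M-1)a/2\}^{-1}$.
Multiplying by $\zeta^N\le(1+Na)^{-1}$ proves the claim.

With $v=\nu La$, we now have
\[
g(a)\le\bar g(v):=1+\log v-\frac{Lv}{L+v}\le1+\log v-v+\frac{v^2}L.
\]
This gives the first line of \eqref{g}.
The derivative $\bar g'(v)$ has the sign of $(L+v)^2-L^2v$, so on $[2,\infty)$ the function $\bar g$ first decreases and then increases.
Since $\bar g(2)=\log2-1+O(1/L)$ and $\bar g(e^{L-2})=-1+O(1/L)$, the second line follows.
Finally, let $a\ge\kappa_0/e$, so that $\nu a\ge e^{L-2}/L$.
We have $1-F(a)\le1/(\nu a)$ and, by concavity, $0\le aF'(a)\le2\{1-F(a/2)\}\le4/(\nu a)$.
These give the third line.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{risk}]
Split a coordinate $a\ge\tau$ of $\theta$ into $m=\lfloor\nu La\rfloor+1\ge3$ equal parts, and call the result $\theta'$.
Since $1-1/m\le\nu La/m<1$, the new coordinates are below $\tau$, and
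$g(a/m)\ge\log(1-1/m)+1/m\ge-1/m^2$.
Here $1/m^2\le1/9$, and $1/m^2=O(1/L)$ when $a>\kappa_0/e$.
For a suitable $c_1$, Lemma~\ref{merge} therefore gives
\begin{equation}\label{split}
r(\theta)\le r(\theta')+a\Gamma(a).
\end{equation}

Let $\kappa\in\{\tau,1\}$ and $k'\ge5/\tau+\nu L+1$.
Let $\theta$ maximize $r$ among the probability vectors of length $k'$ with coordinates at most $\kappa$.
By Lemma~\ref{pair}, at most one positive coordinate is at most $\tau/5$.
So $\theta$ has at least $\nu L$ zero coordinates, and the above splitting is feasible.
By \eqref{split}, every coordinate $a\ge\tau$ satisfies $\Gamma(a)\ge0$, and in particular $a>\kappa_0/e>\tau$.

If $\kappa=\tau$, all coordinates are thus below $\tau$, and $\theta$ is a barycenter by Lemma~\ref{pair}.
Since $k'$ can be arbitrarily large, Lemma~\ref{bary} proves \eqref{key}, with its equality statement, for vectors with all coordinates below $\tau$.
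The general case of \eqref{key} follows by repeated use of \eqref{split}.

If $\kappa=1$, it remains to consider a maximizer whose largest coordinate $a$ is at least $\tau$.
Since $\Gamma(a)\ge0$, we have $g(a)\ge-O(1/L)$.
By \eqref{g}, $g$ increases on $[\kappa_0/e,1]$, and $g(a')\le g(a)+O(1/L)$ for all $a'\le a$.
If $\theta$ had another positive coordinate $a'$, merging it with $a$ would increase $r$ by
\[
\int_a^{a+a'}\{g(v)+vg'(v)\}\,dv-a'g(a')+O(a'/L)\ge a'\{1-O(1/L)\}>0.
\]
Hence $\theta=u_1$.
\end{proof}

\subsection{Minimax predictive distribution}

We now state the main result.

\begin{theorem}\label{main}
There are absolute constants $C$ and $C_0$ such that the following statements hold for all $k\ge C_0\nu$ and $\tau\le\kappa\le1$.
\begin{enumerate}
\item[(i)] If $\kappa_0\ge(1+C/L)\kappa$, then $V_\kappa=I^*$. The decision $q^*$, given by \eqref{pred} with $t=t^*$, is the unique minimax decision on $\Theta_\kappa$.
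\item[(ii)] If $\kappa_0\le(1-C/L)\kappa$, then
\[
V_\kappa=I^*+M\exp\{-(1+O(1/L))\,Q\}.
\]
\item[(iii)] On the whole simplex, $V_1=I^*$ if and only if $R(u_1,q^*)\le I^*$.
\end{enumerate}
\end{theorem}

For $\kappa=1$, the boundary $\kappa_0=1$ between (i) and (ii) lies at $k=(e+o(1))\nu^2\log^2\nu$ as $\nu\to\infty$.
Statement (iii) decides exactness in the narrow window between them.

The essential part is (ii), for which we need two more lemmas.
The first modifies $q^*$ only on samples that are very unlikely under $\pi^*$.
Repairing a Bayes rule where its risk is too large is an idea also used by \citet{XB} and \citet{BS}, with different constructions.
We write $\log^+v=\max\{\log v,0\}$.

\begin{lemma}\label{boost}
There is an absolute constant $c_2>0$ with the following property. For every integer $h\ge e^L/L^2$, some decision $q_h$ satisfies, for all $\theta\in\Theta_1$,
\[
\frac{R(\theta,q_h)}M\le r(\theta)+\Big(\frac{4e}{Lh}\Big)^h-\sum_{i:\,\theta_i\ge\tau}\theta_i\Big\{\log^+\frac{T\theta_i}h-\frac{c_2}L\Big\}.
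\]
\end{lemma}

\begin{proof}
Let $n_i$ be the count of symbol $i$ in $z^n$.
Put $W(m)=1$ for $m\le h$, and $W(m)=em/h$ for $m>h$.
Define $q_h$ by its one-step predictions
\[
q_h(i|z^n)=q^*(i|z^n)\,W(n_i)/Z_n,
\]
where $Z_n$ is the normalizing constant. Then
\[
R(\theta,q_h)/M=r(\theta)+\av{E\log Z_n}-\sum_i\theta_i\av{E\log W(n_i)}.
\]

Since $\alpha_n\le1/j$, we have $\log Z_n\le\frac e{hj}\sum_in_i1\{n_i>h\}$.
Moreover,
\[
E\,n_i1\{n_i>h\}=n\theta_i\,P\{\mathrm{Bin}(n-1,\theta_i)\ge h\}\le n\theta_i\min\{1,(en\theta_i/h)^h\}.
\]
We have $e\nu/(hj)\le1/L$, and $n\theta_i\le4/L$ when $\theta_i<\tau$.
Therefore
\[
\av{E\log Z_n}\le\Big(\frac{4e}{Lh}\Big)^h+\frac1L\sum_{i:\,\theta_i\ge\tau}\theta_i.
\]

Since $\log W\ge0$, it remains to show that $\av{E\log W(n_i)}\ge\log(T\theta_i/h)-O(1/L)$ when $T\theta_i>h$.
Put $v=(1-1/L)\theta_i/h$.
Let $\varphi(a)=1+\log a$ for $a\ge1$, and $\varphi(a)=0$ for $0\le a<1$.
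On the event $n_i>(1-1/L)n\theta_i$ we have $\log W(n_i)\ge\varphi(nv)$.
For $n\ge1$, Chebyshev's inequality bounds the probability of the complement by $L^2/(n\theta_i)$.
As $\varphi(a)\le a$, we obtain
\[
E\log W(n_i)\ge\varphi(nv)-L^2/h,
\]
which also holds for $n=0$.
Since $\varphi$ is nondecreasing,
\[
\av{\varphi(nv)}\ge\frac1T\sum_{n=0}^{T-1}\varphi(nv)\ge\frac1T\int_0^{T-1}\varphi(av)\,da=\frac{T-1}T\log^+\{(T-1)v\}.
\]
The last expression is at least $\log(T\theta_i/h)-O(1/L)$, because $v\le1$ and $T>h\ge e^L/L^2$.
\end{proof}

For the lower bound, we insert heavy cells so rarely that the posterior seldom recognizes them.
This principle is familiar from sparse normal mean estimation \citep{DJHS}.
Here the loss of information must be kept below an exponentially small gain, uniformly in $N$ and $M$.

\begin{lemma}\label{lower}
If $\kappa_0\le(1-C/L)\kappa$ with $C$ sufficiently large, then some prior $\pi'$ on $\Theta_\kappa$ satisfies
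\[
I(\pi')\ge I^*+M\exp\{-(1+O(1/L))\,Q\}.
\]
\end{lemma}

\begin{proof}
Write $t^*=j+w$, and put $b=\lceil e^{L-1+c_3/L}\rceil$.
For $s\in\{j,j+1\}$, Lemma~\ref{bary} gives $\log(b/(s\kappa_0))=c_3/L+O(1/L)$, where the implied constant does not depend on $c_3>0$.
By Lemma~\ref{merge}, we can fix $c_3$ so that merging $b$ coordinates equal to $1/s$ always increases $r$ by at least $b/(jL)$.
If $C$ is large, then $b/j\le\kappa\le1$.
Put
\[
h=\lceil(1+1/L)Tb/j\rceil,\qquad\lambda=jb^{-h-2},\qquad m_1=\lfloor j/(2b)\rfloor+1.
\]
Note that $m_1b\le j$.

We define $\pi'$ as follows.
Draw $s=j$ or $j+1$ with probabilities $1-w$ and $w$.
Independently, draw $m\in\{0,\dots,m_1\}$ with $P(m)\propto\lambda^m/m!$.
Let $\theta$ have $m$ heavy coordinates equal to $b/s$ and $s-mb$ coordinates equal to $1/s$, in uniformly random positions.
Conditionally on $m=0$, this prior is $\pi^*$.
Since $P(m_1)\le\lambda/m_1\le1/2$, the mean $\mu=Em=\lambda\{1-P(m_1)\}$ is at least $\lambda/2$.
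The choice of $b$ gives $\int r\,d\pi'\ge I^*/M+\mu b/(jL)$.
By the chain rule for the Kullback--Leibler divergence $D(\cdot\|\cdot)$,
\begin{equation}\label{gain}
\frac{I(\pi')-I^*}M\ge\frac{\mu b}{jL}-\big\langle E\,D\big(p_{\pi'}(\cdot|z^n)\,\|\,q^*(\cdot|z^n)\big)\big\rangle.
\end{equation}
All probabilities in the rest of the proof refer to $\pi'$.

Fix $z^n$, with $d$ distinct symbols and counts $n_i$.
For an observed symbol $i$, let $\sigma_i$ be the posterior probability that it is heavy.
Let $H$ be a set of $l$ observed symbols.
The joint probability of $s$, $m$, $z^n$ and the event that $H$ is exactly the set of observed heavy symbols is
\[
P(s)P(m)\,\frac{(m)_l\,(s-mb)_{d-l}}{(k)_d\,s^n}\prod_{i\in H}b^{n_i}.
\]
For $m<m_1$ and an observed $i\notin H$, replacing $(m,H)$ by $(m+1,H\cup\{i\})$ multiplies this by at most $\lambda b^{n_i}/(s-mb-d)$.
Here $s-mb-d\ge j/2-2\nu\ge j/4$.
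Summing over $s$, $m$ and $H$ gives $\sigma_i\le4\lambda b^{n_i}/j$.
In particular, $\sigma_i\le4/b^2$ if $n_i\le h$.

Given $\theta$, Chernoff's bound shows that a heavy symbol has $n_i>h$ with probability at most $\exp\{-Tb/(3jL^2)\}$.
This is at most $1/b^2$, since $Tb/j$ is of order $e^L/L$.
By the definition of $\sigma_i$,
\begin{equation}\label{sigma}
E\sum_{i\text{ observed}}\sigma_i^2=E\sum_{i\text{ observed, heavy}}\sigma_i\le\frac{5\mu}{b^2}.
\end{equation}

Let $\sigma=P(m\ge1|z^n)$, so that $E\sigma^2\le\mu$.
Let $\alpha=\alpha_n(d)=E(1/s\,|\,z^n,m=0)$.
For an observed symbol $i$, the difference $\delta_i=E(\theta_i|z^n)-\alpha$ satisfies
\[
|\delta_i|\le\sigma/j^2+b\sigma_i/j.
\]
Both predictions in \eqref{gain} are constant on the unobserved symbols.
Bounding the Kullback--Leibler divergence by the chi-square divergence, we obtain
\[
D\le\sum_i\frac{\delta_i^2}\alpha+\frac{(\sum_i\delta_i)^2}{1-d\alpha}
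\le\frac{\sum_i\delta_i^2}{\alpha(1-d\alpha)}
\le2j\sum_i\delta_i^2
\le\frac{4\sigma^2}{j^2}+\frac{4b^2}j\sum_i\sigma_i^2,
\]
where the sums run over the observed symbols.
By \eqref{sigma}, $ED\le24\mu/j$.
Hence \eqref{gain} gives
\[
\frac{I(\pi')-I^*}M\ge\frac\mu j\Big(\frac bL-24\Big)\ge\frac\lambda j=b^{-h-2}.
\]
Finally, $h+2=(1+O(1/L))T\kappa_0$ and $\log b=L+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We choose $C>2(c_1+c_2)$ large enough for Lemma~\ref{lower}, and then choose $C_0$.
The prior $\pi^*$ is supported in $\Theta_\tau$, so $V_\kappa\ge I^*$.

In case (i), $\Gamma<0$ on $[\tau,\kappa]$.
By \eqref{key}, $R(\theta,q^*)\le I^*$ on $\Theta_\kappa$, so $V_\kappa=I^*$.
Any minimax decision is then Bayes for $\pi^*$. It equals $q^*$, because $p_{\pi^*}$ is everywhere positive.

For (ii), combine \eqref{key} with Lemma~\ref{boost}. This gives
\begin{equation}\label{comb}
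\frac{R(\theta,q_h)-I^*}M\le\Big(\frac{4e}{Lh}\Big)^h+\sum_{i:\,\theta_i\ge\tau}\theta_i\Gamma_h(\theta_i),
\end{equation}
where $\Gamma_h(a)=-1/8+c_2/L$ for $a\le\kappa_0/e$, and otherwise
\[
\Gamma_h(a)=\log\frac{\min\{a,h/T\}}{\kappa_0}+\frac{c_1+c_2}L.
\]
Take $h=h_1:=\lfloor T\kappa_0e^{-(c_1+c_2+1)/L}\rfloor$.
Then $\Gamma_h\le-1/L$.
Also $h=(1+O(1/L))T\kappa_0$ and $\log(Lh)=L+O(1)$.
So the first term on the right of \eqref{comb} is $\exp\{-(1+O(1/L))Q\}$.
This proves the upper bound, and Lemma~\ref{lower} gives the lower bound.

For (iii), if $R(u_1,q^*)\le I^*$, the last assertion of Theorem~\ref{risk} gives $V_1=I^*$.
Otherwise, \eqref{deriv} with $\pi=\pi^*$ and $\pi'=U_1$ gives $V_1>I^*$.
\end{proof}

\begin{remark}
The bounds on $F$, applied to $r(u_j)$, give $I^*=M\{L-1+O(1/L)\}$.
Theorem~\ref{main} also locates the minimax decision in case (ii).
Every minimax $q$ has Bayes risk at most $V_\kappa$ under $\pi^*$, and therefore
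\[
E_{\pi^*}D\big(q^*(\cdot|x)\,\|\,q(\cdot|x)\big)\le M\exp\{-(1+O(1/L))Q\}.
\]
\end{remark}

\subsection{Latent information prior}

We turn to the priors that maximize $I$ on $\Theta_\kappa$.
They exist, because $I$ is weakly continuous and $\Theta_\kappa$ is compact.

\begin{theorem}\label{latent}
In case (i) of Theorem~\ref{main}, $\pi^*$ is the unique permutation-invariant latent information prior.
A prior is a latent information prior if and only if it is supported on the support of $\pi^*$ and has the same moments as $\pi^*$ up to order $T$.

In case (ii), every latent information prior $\pi$ satisfies
\[
\int\sum_{i:\,\theta_i\ge a}\theta_i\ \pi(d\theta)=\exp\{-(1+O(1/L))\,Q\}
\]
uniformly for $\tau\le a\le(1-C/L)\kappa_0$.
\end{theorem}

\begin{proof}
In case (i), $\pi^*$ is a latent information prior because $I^*=V_\kappa$.
Any latent information prior $\pi$ satisfies
\[
I^*=I(\pi)\le\int R(\theta,q^*)\,\pi(d\theta)\le I^*.
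\]
Thus $\pi$ is concentrated where $R(\theta,q^*)=I^*$. By Theorem~\ref{risk}, this set consists of barycenters of at most two sizes.
Also $p_\pi(x,y)=p_\pi(x)q^*(y|x)$.
The ratio $p_\pi(z^T)/p_{\pi^*}(z^T)$ is therefore a symmetric function that does not depend on $z_T$, and so it equals one.
This is the moment condition.
In particular, $P(z_1=z_2)=E(1/s)$ is the same under both priors, which determines the weights of the two sizes.
Hence $\pi$ is supported on the support of $\pi^*$, and it equals $\pi^*$ if it is permutation-invariant.
Conversely, the support and moment conditions imply $q_\pi=q^*$ and $I(\pi)=I^*$.

In case (ii), denote the integral in the statement by $\Phi(a)$. It is nonincreasing in $a$.
Integrate \eqref{comb} with respect to $\pi$, and use $I(\pi)\le\int R(\theta,q_h)\,\pi(d\theta)$.
With $h=h_1$ and $I(\pi)\ge I^*$, we get
\[
\Phi(\tau)\le L\exp\{-(1+O(1/L))Q\}.
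\]
The factor $L$ is absorbed in the error term, since $Q\ge e^{L-1}$.
With $h=\lceil2T\kappa_0\rceil$, we have $\Gamma_h\le1$ everywhere and $\Gamma_h\le0$ on $[\tau,(1-C/L)\kappa_0]$.
Lemma~\ref{lower} then gives
\[
e^{-(1+O(1/L))Q}\le\frac{I(\pi)-I^*}M\le e^{-(2+O(1/L))Q}+\Phi\big((1-C/L)\kappa_0\big),
\]
which is the required lower bound.
\end{proof}

For short sequences, the argument in \eqref{HH} needs no assumption on $k$.
When $T=2$, the reduction to barycenters below is essentially the inequality of \citet{HT} between the entropy and $\sum_i\theta_i^2$.

\begin{theorem}\label{small}
Let $k\ge2$ be arbitrary, $\kappa=1$ and $T\in\{2,3\}$.
The minimax decision and the permutation-invariant latent information prior are unique.
For some $j$, this prior is a mixture of $U_j$ and $U_{j+1}$ if $T=2$, and of $U_1$, $U_j$ and $U_{j+1}$ if $T=3$.

For $N=M=1$, put $\omega_s=(1+1/s)^{s(s+1)}$.
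Let $j$ be the least positive integer with $k-1\le j\omega_j$, and put
\[
\omega=\min\Big\{\omega_j,\frac{k-1}{j-1}\Big\},\qquad\delta=\frac\omega{\omega+k-1},\qquad w=(j+1)(1-j\delta),
\]
where $\omega=\omega_1$ if $j=1$.
Then the prior is $(1-w)U_j+wU_{j+1}$.
The minimax decision gives probability $\delta$ to the observed symbol and divides the rest equally, and
\[
V_1=\log\frac{\omega+k-1}j-\frac{\log\omega}j.
\]
\end{theorem}

\begin{proof}
Let $\pi$ maximize $I$ among the mixtures of $U_1,\dots,U_k$.
We first show that $p_\pi$ is everywhere positive.
Otherwise, the largest size $s$ charged by $\pi$ is below $\min\{T,k\}$.
Choose $x$ with $\min\{N,s\}$ distinct symbols, and $y$ such that $(x,y)$ has $s+1$ distinct symbols.
Then $p_\pi(x)>0=p_\pi(x,y)$.
For $\pi^\epsilon=(1-\epsilon)\pi+\epsilon U_k$, it follows that $R(u_k,q_{\pi^\epsilon})\to\infty$ as $\epsilon\to0$.
Thus $I(\pi^\epsilon)\ge(1-\epsilon)I(\pi)+\epsilon R(u_k,q_{\pi^\epsilon})>I(\pi)$ for small $\epsilon$, a contradiction.

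By \eqref{deriv}, $R(u_s,q_\pi)\le I(\pi)$ for all $s$.
Since $E_\theta\log q_\pi(y|x)$ is a symmetric polynomial of degree $T$, on the simplex we have
\[
R(\theta,q_\pi)=a_0+\sum_iG(\theta_i),\qquad G(v)=Mv\log v+a_2v^2+a_3v^3,
\]
with $a_3=0$ if $T=2$.
As $G^{(4)}>0$, the argument in \eqref{HH} shows that every maximizer is a barycenter.
Therefore $q_\pi$ is minimax and $\pi$ is a latent information prior.

With $\xi=1/s$, the risk at $u_s$ is $a_0+M\log\xi+a_2\xi+a_3\xi^2$.
Its derivative in $\xi$ is strictly convex and tends to $+\infty$ at zero.
So on $(0,1]$ the function increases, then possibly decreases, and then possibly increases again. The last phase is absent when $T=2$.
This gives the stated sizes.
Uniqueness follows as in Theorems~\ref{main} and~\ref{latent}. When $T=3$, the three weights are determined by $E(1/s)$ and $E(1/s^2)=P(z_1=z_2=z_3)$.

Finally, let $N=M=1$.
Since $j-1\le(k-1)/\omega\le j$, we have $0\le w\le1$.
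The stated prior has $E(1/s)=\delta$, so its Bayes decision $q$ is the stated one. Moreover,
\[
R(u_s,q)=\log\frac{\omega+k-1}s-\frac{\log\omega}s,\qquad
R(u_{s+1},q)-R(u_s,q)=\frac{\log(\omega/\omega_s)}{s(s+1)}.
\]
The sequence $\omega_s$ is increasing.
Either $\omega=\omega_j$, or else $\omega_{j-1}<\omega<\omega_j$ and $w=0$.
In both cases, the prior charges only barycenters whose risk is largest among barycenters.
By \eqref{HH}, these maximize the risk on the whole simplex, and the assertions follow.
\end{proof}

\begin{remark}
For $N=M=1$ and $k=2$, we get $\delta=4/5$ and $w=2/5$, which is the solution of \citet{Tanaka}.
The maximum information is $\log(5/4)$; it is printed there as $\log5$.
For $k=25$, we get $U_3$.
The uniform prior on the barycenters of the $100$ blocks of a Steiner triple system on $25$ points has the same moments up to order two, and hence the same information.
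Thus uniqueness can fail without permutation invariance.
\end{remark}

Two questions remain open here.
We have not evaluated $C_0$, and Theorem~\ref{main} does not cover smaller ratios $k/\nu$.
In case (ii), we have found the exponential order of the mass that a latent information prior gives to large cells, but not the exact positions of its atoms.

\end{document}
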